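# How Many Features Does Salience Need to Explain Every Preference?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expressive power of the salient feature preference model of Bower and Balzano, in which two items are compared on the $t$ of their $d$ features that differ the most. We ask how many features the model needs before it can explain arbitrary comparisons among $n$ items. For every $t<d$, all tournaments become realizable when $d\log(t+1)$ reaches order $n$, and almost none are realizable earlier. Ignoring just one feature therefore explains every tournament with $\Theta(n/\log n)$ features, whereas attending to just one requires $\Theta(n)$. For comparison probabilities, the cases $t=1$ and $t=2$ differ sharply. With $t=2$, $n$ features reproduce any probabilities exactly. With $t=1$, a fixed accuracy $\epsilon$ costs $\Theta(n\log(1/\epsilon))$ features for large $n$, and arbitrarily high accuracy costs exactly $\binom{n-1}{2}+1$ for $n\ge8$.

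## 1 Introduction

Pairwise comparisons made by people are often inconsistent with any ranking. One explanation is that a person looks only at the features that distinguish the two items at hand. Bower and Balzano (2020) formalized this in the *salient feature preference model*. A weighted sum of all $d$ features defines a universal ranking, but under their top-$t$ selection function each comparison uses only the $t$ features on which the two items differ most.

For example, take items $A=(2,1,0)$, $B=(0,2,1)$ and $C=(1,0,2)$ with weights $(1,2,4)$. The utilities are $4$, $8$ and $9$. Under top-1 selection, however, $A$ beats $B$ on the first feature, $B$ beats $C$ on the second, and $C$ beats $A$ on the third.

Bower and Balzano estimate the weights when the features are given. An analyst who attributes intransitive data to salience may also choose the features, and with enough of them the explanation might fit anything. We ask where this happens: *how many features does top-$t$ selection need to explain all preferences on $n$ items?* One might expect small $t$ to be the most flexible choice, since $t=d$ is transitive and intransitivity decreases with $t$ in Bower and Balzano's simulations. In fact, among $t<d$, the choice $t=1$ needs the largest order of features.

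We make three contributions. First, we find the threshold for realizing all tournaments, up to absolute constants and for all $t<d$. Second, we show that for $2\le t<d$ a linear number of features reproduces any comparison probabilities together with any universal ranking. Third, we show that this fails for $t=1$, and we determine how the required number of features grows with the accuracy.

### 1.1 Related Work

**Representing Tournaments.** Every tournament is the majority relation of some electorate (McGarvey, 1953), and $\Theta(n/\log n)$ voters are necessary and sufficient (Stearns, 1959; Erdős and Moser, 1964). Our tournament constructions borrow Erdős and Moser's idea of letting one ordering settle logarithmically many pairs per item.

The closest work on preference models is that of Rajkumar et al. (2022). They represent tournaments by the signs of low-rank skew-symmetric matrices and bound the required rank between $\Omega(\sqrt n)$ and $O(n)$. The counting argument of Alon et al. (1985) shows that linear rank is needed. Rajkumar et al. note that no structural characterization is known for the salient feature model. We know of no earlier bounds on the dimension it needs.

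**Embeddings and Induced Matchings.** Top-1 selection picks the coordinate that attains an $\ell_\infty$ distance. Fréchet's embedding places every $n$-point metric in $\ell_\infty^{n-1}$, so the quadratic dimension found here is not a property of the distances alone. It resembles the quadratic dimension needed for isometric embeddings in $\ell_1$ (Ball, 1990).

Our lower bound at fixed accuracy uses the triangle removal lemma (Ruzsa and Szemerédi, 1978). Our upper bound at high accuracy adapts the convexity idea behind the constructions of Behrend (1946) and Alon et al. (2012). We count selection patterns with a version of Chow's (1961) argument for threshold functions.

**Notation.** Logarithms are base 2, $[n]=\{1,\dots,n\}$ with $n\ge2$, and $N=\binom n2$. Let $\sigma(x)=1/(1+e^{-x})$. For $f:[n]\to\mathbb R$, let $\nabla f$ be the matrix with entries $f(i)-f(j)$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

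## 2 Model

**Salient Feature Preference Model.** A model consists of features $f_1,\dots,f_d:[n]\to\mathbb R$ and weights $w\in\mathbb R^d$. Item $i$ has feature vector $U_i=(f_1(i),\dots,f_d(i))$ and *utility* $\langle w,U_i\rangle$. Sorting the utilities gives the universal ranking.

**Selection Function.** The *gap* of feature $k$ on the pair $\{i,j\}$ is $|f_k(i)-f_k(j)|$. For $1\le t\le d$, let $\tau(i,j)$ consist of the $t$ features with the largest gaps, with ties broken in favor of smaller indices. This is Bower and Balzano's top-$t$ rule, since the sample variance they use is a quarter of the squared gap. Item $i$ beats item $j$ with probability $\sigma(L_{ij})$, where
$$L_{ij}=\sum_{k\in\tau(i,j)}w_k\,\bigl(f_k(i)-f_k(j)\bigr).$$
Let $\mathcal L(d,t)$ be the set of all *logit matrices* $L$ that arise in this way on $n$ items.

**Representation.** A model *realizes* a tournament if $L_{ij}>0$ for every arc $i\to j$. A *probability matrix* has entries $P_{ij}=1-P_{ji}\in[0,1]$. Let $d_1(n,\epsilon)$ be the least $d$ such that for every probability matrix $P$, some $L\in\mathcal L(d,1)$ has $|\sigma(L_{ij})-P_{ij}|<\epsilon$ for all $i\ne j$.

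## 3 Theory

We first ask the model to reproduce only the likely winner of each pair. The proof is in Section 6 of the Supplement.

**Theorem 1 (Features needed for tournaments).** *Let $1\le t\le d$.*

*(a) If $t<d$ and $d\log(t+1)\ge Cn$, then every tournament on $[n]$ is realized by a top-$t$ model with $d$ features.*

*(b) If $d\le n$, these models realize at most $(30tn^2/d^2)^{nd}$ tournaments. In particular, if $d\log(t+1)\le cn$, they realize at most a $2^{-N/2}$ fraction of all tournaments.*

The number of parameters does not depend on $t$. The factor $\log(t+1)$ comes from the number of ways in which features can be selected, and it persists up to $t=d-1$. This gives the following immediate consequence.

**Corollary 1.1 (Ignoring one feature).** *Let $d=\lceil 2Cn/\log n\rceil$, with $C$ from Theorem 1, and let $n\to\infty$. Top-$d$ selection realizes only transitive tournaments. Top-$t$ selection with $t$ fixed realizes a vanishing fraction of tournaments. Top-$(d-1)$ selection eventually realizes all of them.*

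Next we ask for the probabilities themselves. See Section 7 for the proof.

**Theorem 2 (Probabilities with at least two salient features).** *Every skew-symmetric matrix $L$ lies in $\mathcal L(n,2)$. If $d\ge2n$ and $2\le t<d$, then for every such $L$ and every $u\in\mathbb R^n$, some top-$t$ model with $d$ features has logits $L$ and utilities $u$. If $d<n/2$, then $\mathcal L(d,t)$ has measure zero for every $t$.*

Thus, with $2n$ unrestricted features and $2\le t<d$, the comparison probabilities place no constraint on the universal ranking.

The remaining case, $t=1$, behaves differently. Sections 8 and 9 contain the proof.

**Theorem 3 (Probabilities with one salient feature).** *Let $0<\epsilon\le1/8$.*

*(a) For all $n\ge n_0(\epsilon)$,*
$$cn\log(1/\epsilon)\le d_1(n,\epsilon)\le Cn\log(1/\epsilon).$$
*The upper bound holds for every $n$.*

*(b) Whenever $\log(1/\epsilon)\le n^2$,*
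$$cn\sqrt{\log(1/\epsilon)}\le d_1(n,\epsilon)\le 2^{C\sqrt{\log n}}\;n\sqrt{\log(1/\epsilon)}.$$

*(c) For $n\ge8$ and $\epsilon\le\epsilon_0(n)$,*
$$d_1(n,\epsilon)=\binom{n-1}{2}+1.$$
*This many features represent exactly every skew-symmetric matrix with no zero off the diagonal.*

The obstruction is the triangle inequality. Under top-1 selection, $|L_{ij}|$ is the magnitude of one weight times the distance $\|U_i-U_j\|_\infty$. A metric on $n$ points has at most $n-1$ widely separated scales, so any further scales among the logits must come from the weights. A second selected feature removes the obstruction because two large terms can cancel.

Parts (a) and (b) describe different regimes. At fixed accuracy, each further bit of precision costs order $n$ features. When $\log(1/\epsilon)=n^\alpha$ with $0<\alpha\le2$, the total cost is only $n^{1+\alpha/2+o(1)}$. In particular, $n_0(\epsilon)$ must grow faster than every power of $\log(1/\epsilon)$.

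## 4 Conclusion

We determined how many features the salient feature preference model needs before it excludes no tournament or no probability matrix. The constants in Theorem 1 and the factor $2^{O(\sqrt{\log n})}$ in Theorem 3(b) remain open. Our constructions use features and weights of very different magnitudes. The lower bounds also hold for standardized features, which Bower and Balzano use on real data, and it would be useful to know whether the upper bounds do.

## References

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

K. Ball. Isometric embedding in $\ell_p$-spaces. *European J. Combin.*, 11, 1990.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

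A. Bower and L. Balzano. Preference modeling with context-dependent salient features. *ICML*, 2020. arXiv:2002.09615.

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

P. Erdős and L. Moser. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 9, 1964.

B. Grünbaum. Antidirected Hamiltonian paths in tournaments. *J. Combin. Theory Ser. B*, 11, 1971.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

A. Rajkumar, V. Veerathu, and A. B. Mir. A theory of tournament representations. *ICLR*, 2022. arXiv:2110.05188.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

R. Stearns. The voting problem. *Amer. Math. Monthly*, 66, 1959.

# Supplement

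## 5 Three Basic Lemmas

**Lemma 1 (Adding features).** *Consider a model with logits $L\in\mathcal L(d,t)$.*

*(i) If $t'\ge t$ and $d'-t'\ge d-t$, then $L\in\mathcal L(d',t')$, with the same utilities.*

*(ii) We have $L+\nabla\phi\in\mathcal L(d+1,t+1)$ for injective $\phi$, and $L+\nabla\phi\in\mathcal L(d+2,t+2)$ for every $\phi$. The utilities increase by $\phi$.*

*Proof.* A zero feature appended last is never selected. For injective $\phi$ and large $\Lambda$, the feature $\Lambda\phi$ has the largest gap on every pair. Appending it and raising $t$ by one leaves the other selections unchanged. Give it weight $0$ for (i) and weight $1/\Lambda$ for (ii). Finally, every function on $[n]$ is a sum of two injective functions. ∎

Call a model *generic* if its weights are nonzero and, on each pair, its $d$ gaps are nonzero and distinct.

**Lemma 2 (Removing ties).** *Every $L\in\mathcal L(d,t)$ is a limit of logit matrices of generic models with the same $d$ and $t$.*

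*Proof.* For small $\eta>0$, multiply $f_k$ by $1-k\eta$ and divide $w_k$ by the same number. This resolves all ties between nonzero gaps according to the tie-breaking rule and preserves $L$. Now perturb the model to a generic one. On each pair, the features with nonzero gaps keep their positions in the order. The other features contribute arbitrarily little. ∎

Realization and approximation are defined by strict inequalities. In the lower bounds we may therefore assume that models are generic.

For a generic model, let $s_{ij}\in\{-1,0,1\}^d$ have $k$-th entry $\operatorname{sgn}(f_k(i)-f_k(j))$ if $k\in\tau(i,j)$, and $0$ otherwise. Call $(s_{ij})$ the *pattern* of the model, and call the vectors $T_i=\sum_{j\ne i}s_{ij}$ its *tallies*.

**Lemma 3 (Counting patterns).** *The tallies determine the pattern. Hence there are at most*
$$2^{\min(nd,\,2tN)}\binom{nd+2tN}{nd}$$
*patterns. For $t=1$, this is at most $(11(1+d/n))^{2N}$.*

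*Proof.* Let $s$ be the pattern of $U$. Since $s_{ji}=-s_{ij}$,
$$\sum_i\langle T_i,U_i\rangle=\sum_{i<j}\langle s_{ij},U_i-U_j\rangle .$$
Among vectors in $\{-1,0,1\}^d$ with $t$ nonzero entries, $s_{ij}$ uniquely maximizes the inner product with $U_i-U_j$. A pattern with the same tallies gives the same sum against $U$, so it equals $s$.

The tallies consist of $nd$ integers whose absolute values sum to at most $2tN$. Choosing their absolute values and signs gives the first bound. For $t=1$, that bound is at most $(2e(1+d/(n-1)))^{2N}$. ∎

## 6 Proof of Theorem 1

*Part (b).* Let $d\le n$. Lemma 3 allows at most $(2e(1+tn/d))^{nd}\le(4etn/d)^{nd}$ patterns. For a fixed pattern, the $N$ logits are linear forms in the $nd$ numbers $w_kf_k(i)$. An arrangement of $N$ hyperplanes in $\mathbb R^{nd}$ has at most
$$\sum_{a\le nd}\binom Na\le\sum_{a\le nd}\binom{n^2}a\le(en/d)^{nd}$$
regions. Multiplying the two bounds gives the count.

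If $d\log(t+1)\le cn$, put $x=d/n\le c$. The logarithm of the count is at most $n^2(c+x\log(30/x^2))$. For small $c$, this is at most $n^2/8\le N/2$.

*Part (a).* For $t=1$, apply Theorem 3(a) with $\epsilon=1/8$ and off-diagonal probabilities in $\{1/4,3/4\}$, followed by Lemma 1(i). For $t\ge2$ and $d\ge2n$, apply Theorem 2. Neither of these upper bounds uses Theorem 1.

We may now assume $t<d<2n$. Then $\log(t+1)>C/2$, so $t$ and $n$ are large when $C$ is large.

If $t\ge d/2$, then $t\ge Cn/(2\log(2n))$ and $d-t\ge1$. Lemmas 5 and 1(i) give the result.

If $t<d/2$, put $m=\lfloor\sqrt{t/2}\rfloor\le\sqrt n$. Lemma 6 gives a model that selects at most $2m+1\le t$ features. It has $O(n/\log(t+1))$ features in all, which is at most $d/2\le d-t$ for large $C$. Lemma 1(i) completes the proof. ∎

It remains to prove Lemmas 5 and 6. Both encode a subset of $[m]$ by $O(m/\log m)$ choices.

**Lemma 4.** *For each $m\ge1$ there are families $\mathcal F_1,\dots,\mathcal F_r$, each consisting of pairwise disjoint subsets of $[m]$, such that every subset of $[m]$ is a union of at most one member of each family. Here $r=r(m)$ satisfies $r\le m$ and $r=O(m/\log(m+1))$.*

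*Proof.* For bounded $m$, take $\mathcal F_k=\{\{k\}\}$. For large $m$, put $s=\lfloor\frac13\log m\rfloor$ and split $[m]$ into $G=\lceil m/s\rceil$ groups of size at most $s$. Let $r=2G$. Each family independently draws one uniformly random subset of each group.

Given $S\subseteq[m]$, join each group $g$ to the families that drew $S\cap g$ from it. A matching that covers all groups gives the required union. If no such matching exists, Hall's theorem gives $a$ groups whose neighbors lie among $a-1$ families. Take a union bound over these groups, their prescribed subsets and these families. The probability of failure for some $S$ is at most
$$\sum_{a=1}^G(G2^s)^a(2G)^a(1-2^{-s})^{aG}\le\sum_{a\ge1}\bigl(2G^22^se^{-G2^{-s}}\bigr)^a.$$
This is less than 1 for large $m$, since $G2^{-s}\ge m^{2/3}/\log m$. ∎

**Lemma 5 (One ignored feature).** *For some $R=O(n/\log n)$, every tournament on $[n]$ is realized in $\mathcal L(R+2,R+1)$.*

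*Proof.* By adding items, assume that $n$ is a power of two. We construct a sequence of *rounds*. Each round partitions the items into linearly ordered clusters. For every pair, the first round that puts it in one cluster will place the winner above the loser.

At level $\ell=0,\dots,\log n-1$, split $[n]$ into consecutive intervals of length $2^{\ell+1}$. Treat all these intervals simultaneously. If an interval has halves $I_0$ and $I_1$, put the $r=r(2^\ell)$ families of Lemma 4 on $I_0$. Each $j\in I_1$ chooses at most one member of each family, so that the chosen sets have union $\{i\in I_0:i\to j\}$.

In round $(\ell,k)$ with $k\le r$, each $S\in\mathcal F_k$ forms a cluster with the items that chose it from $\mathcal F_k$. The members of $S$ are placed on top. All remaining items are singletons. In round $(\ell,r+1)$, the whole interval is a cluster, with $I_1$ on top. Order the rounds lexicographically. Their number is
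$$R=\sum_\ell\bigl(r(2^\ell)+1\bigr)=O(n/\log n).$$

Every pair has the form $i\in I_0$, $j\in I_1$ at exactly one level $\ell$, and it shares no cluster at earlier levels. If $i\to j$, it first shares a cluster in a round $(\ell,k)$ with $k\le r$. Otherwise it first does so in round $(\ell,r+1)$. In both cases the winner is on top.

Number the rounds $\nu=1,\dots,R$, number the clusters in each round, and set
$$f_\nu(i)=2n^{R+1}\cdot(\text{number of the cluster of }i)+n^\nu\cdot(\text{height of }i\text{ in its cluster}).$$
Heights are distinct elements of $[n]$. Gaps within a cluster lie in $[n^\nu,n^{\nu+1})$, and gaps between clusters exceed $n^{R+1}$. The smallest gap on a pair therefore belongs to the first round $\nu$ in which it shares a cluster.

With all weights equal to $-1$, the top-$(R-1)$ logit of the pair is
$$f_\nu(i)-f_\nu(j)-(\nabla\phi)_{ij},\qquad \phi=f_1+\dots+f_R.$$
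Lemma 1(ii) cancels the last term, and what remains has the correct sign. ∎

**Lemma 6 (Few selected features).** *Let $1\le m\le\sqrt n$ and $r=r(m)$. Every tournament on $[n]$ is realized by a top-$(2r+1)$ model with $O(n/\log(m+1))$ features.*

*Proof.* Let $H=\lceil n/m\rceil\ge m$. Let $B_1,\dots,B_{2H}$ list the parts of a partition of $[n]$ into $H$ intervals of length at most $m$, together with the residue classes modulo $H$. Each set has size at most $m$. Every pair is *separated* by some set, meaning that the set contains exactly one of the two items.

Fix $B=B_b$. Put the families of Lemma 4 on $B$, and number the members of each family by positive integers. For $i\in B$, let $\pi_k(i)$ be the number of the member of $\mathcal F_k$ containing $i$, or $0$ if there is none. For $j\notin B$, express $\{i\in B:i\to j\}$ as a union as in Lemma 4. Let $\pi_k(j)$ be the number of the member used from $\mathcal F_k$, or $-1$ if none is used. For $i\in B$ and $j\notin B$, we then have $i\to j$ exactly when $\pi_k(i)=\pi_k(j)$ for some $k$.

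Let $\mathcal G_b$ be the list of $2r+1$ functions consisting of $-\mathbf 1_B$ and $\frac12\mathbf 1_B\pm\pi_k$ for $k\in[r]$. For $i\in B$ and $j\notin B$, every difference $g(i)-g(j)$ is nonzero, and
$$\sum_{g\in\mathcal G_b}\operatorname{sgn}\bigl(g(i)-g(j)\bigr)=2\,|\{k:\pi_k(i)=\pi_k(j)\}|-1. \tag{1}$$
This is positive if $i\to j$ and negative otherwise.

Put $z_b=2H+1-b$. For each $b$ and each $g\in\mathcal G_b$, create two features $z_b\mathbf 1_{B_b}\pm\eta g$, with respective weights $\pm1$. There are $2H(4r+2)=O(n/\log(m+1))$ features.

Suppose $B_b$ is the first set separating a pair, with $i\in B_b$ and $j\notin B_b$. Features of earlier sets have gaps $O(\eta)$, and features of later sets have gaps at most $z_b-1+O(\eta)$. The features of $B_b$ have gaps $z_b\pm\eta(g(i)-g(j))$.

For small $\eta>0$, the top $2r+1$ features therefore include exactly one for each $g\in\mathcal G_b$, namely the one with weight $\operatorname{sgn}(g(i)-g(j))$. So $L_{ij}$ equals $z_b$ times (1), up to $O(\eta)$, and has the correct sign. ∎

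## 7 Proof of Theorem 2

*Two selected features.* Let $\phi(i)=M^{n-i}$ and $L'=L+\nabla\phi$. For $i<j$, we have $L'_{ij}/M^{n-i}\to1$ as $M\to\infty$. For $i\in[n-1]$, set $w_i=M^{n-i}/(n-i)$ and
$$f_i(j)=\begin{cases}0,&j<i,\\ n-i,&j=i,\\ (n-i)\bigl(1-L'_{ij}/M^{n-i}\bigr),&j>i.\end{cases}$$
Then $f_i\to(n-i)\mathbf 1_{\{i\}}$. For large $M$, the largest gap on a pair $i<j$ belongs to $f_i$, and the top-1 logit is $L'_{ij}$. Thus $L'\in\mathcal L(n-1,1)$. Since $-\phi$ is injective, Lemma 1(ii) gives $L\in\mathcal L(n,2)$.

All selected gaps in this model are positive. For any $\psi$ and small $\eta>0$, an extra feature $\eta\psi$ with weight $1/\eta$ is never selected, and it adds $\psi$ to the utilities. So $L$ and $u$ can both be prescribed when $(d,t)=(n+1,2)$.

*One ignored feature.* Put $L''=L-\nabla u$. For $k\in[n]$, the pairs with $i+j\equiv k\pmod n$ form a matching. Choose $f_k$ with $f_k(i)-f_k(j)=L''_{ij}$ on this matching. Place the matched pairs and unmatched items far enough apart that all other gaps exceed $\max_{i,j}|L''_{ij}|$.

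Give every feature weight $-1$, and let $F=\sum_kf_k$. Under top-$(n-1)$ selection, each pair ignores the feature of its own matching. The logits are $L''-\nabla F$ and the utilities are $-F$. Lemma 1(ii) with $\phi=u+F$ gives logits $L$ and utilities $u$ when $(d,t)=(n+2,n+1)$.

If $d\ge2n$ and $2\le t<d$, then $d-t\ge n-1$ or $t\ge n+1$. Lemma 1(i) therefore extends one of the two constructions to $(d,t)$.

*Lower bound.* For fixed $\tau$, the matrix $L$ is linear in the $d(n-1)$ numbers $w_k(f_k(i)-f_k(n))$. There are finitely many $\tau$, and $d(n-1)<N$ when $d<n/2$. So $\mathcal L(d,t)$ lies in finitely many proper subspaces of the skew-symmetric matrices. ∎

## 8 Proof of Theorem 3: Upper Bounds

Move each off-diagonal probability by at most $\epsilon/2$ so that $\epsilon/2\le|P_{ij}-\frac12|\le\frac12-\epsilon/2$. The corresponding logits have magnitudes in $[2\epsilon,\ln(2/\epsilon)]$. Their ratios are at most $2^K$, where $K=2\log(1/\epsilon)$. It suffices to represent these logits exactly.

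*Parts (a) and (b).* The first bound of Lemma 7 below gives (a). For (b), take $q=2^{\lceil\sqrt{\log n}\rceil}$ and the least $h\ge0$ with $Q=q^h\ge n/\sqrt K$. Then $h\le\lceil\sqrt{\log n}\rceil$. Also $Q\le qn/\sqrt K$, because $K\le2n^2$. The second bound of Lemma 7 becomes $2^{O(\sqrt{\log n})}n\sqrt K$.

*Part (c).* Grünbaum (1971) proved that every tournament on at least 8 vertices has a Hamiltonian path whose arcs alternate in direction. Given $L$ with no zero off the diagonal, we may thus relabel the items so that $L_{12},L_{23},\dots,L_{n-1,n}$ alternate in sign.

Choose $f_0$ with $f_0(a)-f_0(a+1)=L_{a,a+1}$, and give it weight 1. For small $\eta>0$, define a metric by
$$D_{ij}=\eta+\sum_{a=i}^{j-1}\bigl(|L_{a,a+1}|-\eta\bigr)\qquad(i<j).$$
This is a line metric plus a positive constant, so all triangle inequalities on distinct points are strict. The gap of $f_0$ equals $D_{ij}$ on consecutive pairs. Because the signs alternate, it is smaller than $D_{ij}$ on all other pairs when $\eta$ is small.

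For each nonconsecutive pair $i<j$, add the feature $f_{ij}(v)=(D_{vj}-D_{vi})/2$ with weight $L_{ij}/D_{ij}$. We have $f_{ij}(i)-f_{ij}(j)=D_{ij}$. On any other pair $\{a,b\}$, its gap is at most
$$\tfrac12\bigl(|D_{aj}-D_{bj}|+|D_{ai}-D_{bi}|\bigr)<D_{ab}.$$
Every pair therefore selects its intended feature and receives the correct logit. The number of features is $1+N-(n-1)=\binom{n-1}2+1$. ∎

**Lemma 7.** *Let $K\ge1$. Suppose the off-diagonal entries of a skew-symmetric matrix $L$ are nonzero and their magnitudes have ratios at most $2^K$. Then $L\in\mathcal L(d,1)$ with $d=O(nK)$. For integers $q\ge2$ and $h\ge0$, with $Q=q^h$, one may also take*
$$d=O\Bigl(2^h\bigl(n^2/Q+Q(h+1)q^2K\log(nQ)\bigr)\Bigr).$$

*Proof.* Let $A=20hq^2+10$, and write $i\to j$ when $L_{ij}>0$. Call $\lfloor\log L_{ij}\rfloor$ the *scale* of the arc $i\to j$. Call $\lfloor A\log L_{ij}\rfloor$ its *type*. There are $O(AK)$ types. Let $E_\lambda$ be the number of arcs of type $\lambda$, and consider only types that occur.

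*Step 1: blocks.* Assign each item an independent uniform point $p_i\in\{0,\dots,q-1\}^h$. The *block* $(y,y')$ consists of the arcs $i\to j$ with $p_i=y$ and $p_j=y'$. Put
$$\mu_\lambda=\lceil2eE_\lambda/Q^2+2\log(nQ)\rceil.$$
A given block contains $\mu_\lambda$ vertex-disjoint arcs of type $\lambda$ with probability at most
$$\binom{E_\lambda}{\mu_\lambda}Q^{-2\mu_\lambda}\le2^{-\mu_\lambda}\le(nQ)^{-2}.$$
There are $Q^2$ blocks and fewer than $n^2$ types, so we can fix an assignment for which this never happens.

The arcs of type $\lambda$ in a block then have a vertex cover of size less than $2\mu_\lambda$. They can be partitioned into at most $4\mu_\lambda$ *stars*, where a star is a set of arcs with a common tail or a common head. Call that common vertex the center of the star.

*Step 2: target distances.* For each arc choose $\xi_{ij}\in[0,1/3]$ so that, with
$$D_{ij}=A+\|p_i-p_j\|_2^2+\xi_{ij}\in[A,2A],$$
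the ratio $L_{ij}/D_{ij}$ is an integer power of $1+1/(6A)$. This is possible because the endpoints of the allowed range of $D_{ij}$ have ratio at least $1+1/(6A)$. Call $L_{ij}/D_{ij}$ the *color* of the arc, and set $D_{ji}=D_{ij}$.

Among arcs with the same type and the same difference $p_i-p_j$, both $L_{ij}$ and $D_{ij}$ vary by a factor $1+O(1/A)$. These arcs therefore have only $O(1)$ colors. Split every star by color.

*Step 3: grouping the stars.* For $v\ne0$, the pairs $(y,y')$ with $y-y'=v$ form disjoint paths in the grid. Split them into two *classes* so that distinct blocks of one class share no grid point. The blocks with $v=0$ form a single class. There are at most $2(2q)^h=2^{h+1}Q$ classes.

For each class, type $\lambda$ and color, group the stars into at most $4\mu_\lambda$ collections, each with at most one star per block. The stars in a collection are vertex-disjoint. The number of collections is
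$$O\Bigl(2^hQ\sum_\lambda\mu_\lambda\Bigr)=O\Bigl(2^h\bigl(n^2/Q+QAK\log(nQ)\bigr)\Bigr).$$
When $h=0$ we have $A=10$, so each of the $O(K)$ scales contains $O(1)$ colors. In that case we may instead split the arcs by tail and color, which gives $O(nK)$ collections of one star each.

*Step 4: one feature per collection.* Consider a collection with difference $v$. Put $\zeta_i=0$ at the center of each star. At each leaf, let $\zeta_i$ be the value of $\xi$ on its arc. Define
$$f(i)=\begin{cases}A/2+2\langle v,p_i\rangle-\|v\|_2^2+\zeta_i,&i\text{ is a tail in the collection},\\ -A/2+2\langle v,p_i\rangle-\zeta_i,&i\text{ is a head in the collection},\\ 0,&\text{otherwise}.\end{cases}$$
The weight of $f$ is the color of the collection.

Tails lie within $A/6$ of $A/2$, and heads lie within $A/6$ of $-A/2$. A pair that does not consist of a tail and a head therefore has gap at most $2A/3<D_{ij}$. For a tail $i$ and a head $j$, the gap is
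$$f(i)-f(j)=A+\|p_i-p_j\|_2^2-\|p_i-p_j-v\|_2^2+\zeta_i+\zeta_j.$$
If $i$ and $j$ lie in the same star, they form one of its arcs, and the gap equals $D_{ij}$. Otherwise $p_i-p_j\ne v$, and the gap is at most $D_{ij}-1/3$.

Each arc thus selects the feature of its own collection. Its logit is its color times $D_{ij}$, which is $L_{ij}$. ∎

## 9 Proof of Theorem 3: Lower Bounds

In this section, put $K=\lfloor\frac13\log(1/\epsilon)\rfloor$ and $\delta=2^{-K}$. Theorem 1(b), applied to probabilities in $\{1/4,3/4\}$, gives $d_1(n,\epsilon)\ge cn$. We may therefore assume that $K$ exceeds a large absolute constant.

For $i<j$, draw $x_{ij}$ independently and uniformly from $[0,K)$, and set $P_{ij}=\sigma(2^{-x_{ij}})$. Say that a generic top-1 model *fits* if it approximates $P$ within $\epsilon$. By Lemmas 1(i) and 2, to prove $d_1(n,\epsilon)>d$ it suffices to show that a fitting model with exactly $d$ features exists with probability less than 1.

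Let $k(i,j)$ be the selected feature and let $D_{ij}=\|U_i-U_j\|_\infty$, so that $|L_{ij}|=|w_{k(i,j)}|D_{ij}$. A fitting model has $|L_{ij}|\le2$, and $\sigma'>1/10$ on $[-2,2]$. Hence
$$|2^{x_{ij}}L_{ij}-1|\le10\epsilon2^K\le\delta/2.$$
Since $|\log(1+y)|\le2|y|$ for $|y|\le1/2$, we obtain
$$\bigl|x_{ij}+\log|w_{k(i,j)}|+\log D_{ij}\bigr|\le\delta\qquad\text{for all }i<j. \tag{2}$$

*Part (c).* Let $d=\binom{n-1}2$. Take a minimum spanning tree of the metric $D$ and number its edges. Let $e(i,j)\in[n-1]$ index a longest edge on the tree path from $i$ to $j$. Then $D_{ij}$ lies between the length of that edge and $n$ times its length. By (2), $x$ is within sup-distance $1+\log n$ of the subspace
$$\bigl\{(a_{k(i,j)}+b_{e(i,j)})_{i<j}:a\in\mathbb R^d,\ b\in\mathbb R^{n-1}\bigr\}.$$
Adding a constant to $a$ and subtracting it from $b$ changes nothing. So this subspace has dimension at most $d+n-2=N-1$.

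The number of such subspaces is bounded in terms of $n$. A uniform point of $[0,K)^N$ is this close to one of them with probability $O_n(1/K)$. This is less than 1 for small $\epsilon$.

*Part (b).* Here $K\le n^2$, and we may assume $d\le n^2$. By Lemma 3 and Lemma 8 below, a fitting model exists with probability at most $(C(1+d/n)^2/K)^N$. This is less than 1 if $d\le cn\sqrt K$ and $K$ is large.

*Part (a).* Fix $K$ and let $n\to\infty$. Put $d=\kappa n$, where $\kappa=\lfloor cK\rfloor\ge1$ and $c$ is a small absolute constant. Put $\theta=1/\log K$.

Let $a_{ij}$ be the number of pairs containing $i$ that select feature $k(i,j)$. Call $\{i,j\}$ *light* if $a_{ij}\le K$ and $a_{ji}\le K$. We will show that models with few light pairs have few patterns, while models with many light pairs have predictable distances.

*Case 1: at most $\theta N$ pairs are light.* The number of nonzero tally entries is at most the number of $(i,k)$ such that some pair containing $i$ selects $k$. That number is
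$$\sum_{i<j}\Bigl(\frac1{a_{ij}}+\frac1{a_{ji}}\Bigr)\le\Bigl(1+\frac1K+\theta\Bigr)N\le(1+2\theta)N=:S.$$
Since $S\le nd$, the positions of the nonzero entries can be chosen in at most $(end/S)^S\le(4e\kappa)^S$ ways. Their signs can be chosen in at most $2^S$ ways. Their magnitudes are positive integers with sum at most $2N$, which leaves at most $2^{2N}$ choices.

As $\kappa^{2\theta}\le4$, Lemma 3 shows that this case has at most $(C\kappa)^N$ patterns. By Lemma 8, a model of this kind fits with probability at most $2^{-N}$ when $c$ is small.

*Case 2: more than $\theta N$ pairs are light.* Lemma 9 below gives a function $y$ and a set $E$ of at least $\theta^2N/6$ pairs. Record the following data:

- the function $y$, with $2^{o(N)}$ choices;
- the set $E$, with at most $2^N$ choices;
- the pattern, with at most $(CK)^{2N}$ choices;
- each $\log|w_k|$ modulo 1, rounded down to a multiple of $\delta$, with $2^{Kd}=2^{o(N)}$ choices in all.

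By (2), these data confine $x_{ij}$ modulo 1 to an arc of length $36\delta$ for every pair in $E$. A model of this kind therefore fits with probability at most
$$2^{N+o(N)}(CK)^{2N}\bigl(36\cdot2^{-K}\bigr)^{N/(6\log^2K)}.$$
For $K$ above an absolute constant, this tends to zero as $n\to\infty$. The two cases together prove (a). ∎

We finish with the two lemmas used above.

**Lemma 8 (Distances supply few scales).** *Let $d,K\le n^2$. Let $\mathcal S$ be a set of top-1 patterns that is closed under permuting the features. A fitting model with pattern in $\mathcal S$ exists with probability at most $|\mathcal S|(C/K)^N$.*

*Proof.* Let $M(m)$ count the arrays $(\lfloor\log D_{ij}\rfloor\bmod K)$ that arise from metrics on $m$ labelled points. If $\{j,p\}$ is a closest pair, the triangle inequality gives $D_{ij}/D_{ip}\in[1/2,2]$ for every other $i$.

Specify $j$ and $p$, the array without $j$, and the entry for $\{j,p\}$. Each remaining entry then has at most three possible values. Thus $M(m)\le m^2K3^{m-2}M(m-1)$, and so
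$$M(n)\le(n^2K)^n3^N=2^{O(N)}.$$

Permute the features so that the residues $\lfloor\log|w_k|\rfloor\bmod K$ are nondecreasing. There are at most $2^{d+K}=2^{O(N)}$ such sequences. Given this sequence, the array and the pattern, (2) leaves at most four values for each $\lfloor x_{ij}\rfloor\in\{0,\dots,K-1\}$. Each vector of these integer parts has probability $K^{-N}$, and the bound follows. ∎

The last lemma uses the following result.

> **Triangle removal lemma** (Ruzsa and Szemerédi, 1978). For every $\beta>0$ there is $\gamma>0$ such that any graph on $v$ vertices with fewer than $\gamma v^3$ triangles can be made triangle-free by deleting fewer than $\beta v^2$ edges.

**Lemma 9 (Light pairs have predictable distances).** *Fix a large $K$ and let $n\to\infty$. There is a list of $2^{o(N)}$ functions from pairs to $\mathbb R/\mathbb Z$, depending only on $n$ and $K$, with the following property. For every generic top-1 model with $d\le Kn$ and more than $\theta N$ light pairs, some function $y$ in the list is within $16\delta$ of $\log D_{ij}$ modulo 1 on at least $\theta^2N/6$ pairs.*

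*Proof.* *Step 1: choosing an origin.* Suppose $i$ lies in $m_i$ light pairs. At least $\binom{m_i}2$ ordered pairs $(j,z)$ of distinct light neighbors of $i$ satisfy $D_{iz}\le D_{ij}$. By convexity, $\sum_i\binom{m_i}2\ge\theta^2n^3/3$ for large $n$.

Hence there are an item $z$ and a set $E_0$ of at least $\theta^2n^2/3$ ordered light pairs $(i,j)$, all avoiding $z$, with $D_{iz}\le D_{ij}$. Translate the features so that $U_z=0$.

*Step 2: rounding.* For $i\ne z$, let $\rho_i$ be the least integer power of two that is at least $D_{iz}$. Define integer labels
$$\alpha_{ik}=\lfloor f_k(i)/(\delta\rho_i)\rfloor\in[-1/\delta,1/\delta].$$
For $(i,j)\in E_0$ we have $D_{jz}\le2D_{ij}$, so $\rho_i,\rho_j\le4D_{ij}$. Consequently, for every $k$,
$$\Bigl|\,\delta|\rho_i\alpha_{ik}-\rho_j\alpha_{jk}|-|f_k(i)-f_k(j)|\,\Bigr|\le4\delta D_{ij}. \tag{3}$$
Call $k$ a *twin* for $(i,j)$ if it gives $i$ and $j$ the same labels as the selected feature $k(i,j)$ does.

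*Step 3: many pairs have many twins.* We claim that for some $\gamma=\gamma(K)>0$, at least half the pairs in $E_0$ have at least $\gamma n$ twins.

Suppose not, and put $\beta=\theta^2/(6(2/\delta+1)^2)$. By the pigeonhole principle, there is a set $E_1\subseteq E_0$ of at least $\beta n^2$ pairs, each with fewer than $\gamma n$ twins, whose selected features all give the same labels $(\alpha,\alpha')$.

Form a tripartite graph on two copies of $[n]\setminus\{z\}$ and one copy of $[d]$. For $i$ in the first part, $j$ in the second and $k$ in the third, include

- the edge $ij$ if $(i,j)\in E_1$;
- the edge $ik$ if $\alpha_{ik}=\alpha$;
- the edge $jk$ if $\alpha_{jk}=\alpha'$.

A triangle is a pair in $E_1$ together with one of its twins, so there are fewer than $\gamma n^3$ triangles. On the other hand, consider the $|E_1|$ triangles $(i,j,k(i,j))$. Since the pairs are light, each edge lies in at most $K$ of these. Destroying them requires at least $\beta n^2/K$ deletions.

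The graph has between $n$ and $(K+2)n$ vertices. This contradicts the removal lemma if $\gamma$ is the constant it gives for $\beta/(K(K+2)^2)$. The claim follows.

*Step 4: a short description.* Draw $\lceil(3K/\gamma)\ln n\rceil$ features independently and uniformly. A pair with at least $\gamma n$ twins has no twin among them with probability at most $n^{-3}$. We can therefore fix a sequence $F$ of this length containing a twin for every such pair. These pairs give a set $E$ of at least $\theta^2n^2/12\ge\theta^2N/6$ unordered pairs.

By (3), for every pair in $E$, the number
$$\delta\max_{k\in F}|\rho_i\alpha_{ik}-\rho_j\alpha_{jk}|$$
is within $4\delta D_{ij}$ of $D_{ij}$. Define $\widehat D_{ij}$ by the same formula, except that the smaller of $\rho_i,\rho_j$ is replaced by zero if it is less than $\delta$ times the larger. On $E$, this changes the value by at most $4\delta D_{ij}$. Hence $|\log\widehat D_{ij}-\log D_{ij}|\le16\delta$ on $E$.

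Set $y_{ij}=\log\widehat D_{ij}$ modulo 1, and set $y_{ij}=0$ where this is undefined. Because the $\rho_i$ are powers of two, $y$ is determined by

- the item $z$ and the labels along $F$;
- an ordering of the items by $\rho_i$;
- the ratios of consecutive $\rho_i$ in that ordering, each recorded as one of $1,2,4,\dots,2^K$ or as "larger".

These data have $2^{O_K(n\log n)}=2^{o(N)}$ possible values, which gives the required list. ∎
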